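# A CRITERION FOR THE UNIVERSAL CONVERGENCE OF FEJÉR PROCESSES WITH VARIABLE COMPONENT WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fejér maps acting on overlapping groups of variables in $\mathbf R^n$ are combined with weights that depend on the map, the coordinate and the iteration. Under the usual relaxation bound, we determine exactly which weights give convergence for every compatible family of closed Fejér maps. For matrix weights acting on subspaces of dimension at least two, under the same bound, we show that a relaxation scheme is bounded for all compatible countable linear systems only if it is Fejér monotone in a decreasing sequence of Euclidean norms. For variable metric projections onto arbitrary sequences of convex sets, with uniformly equivalent metrics, the exact condition for boundedness is "bounded variation plus square summable", up to scalar factors.

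**Keywords:** Fejér maps, convex inequalities, component averaging, variable metric.

## 1. INTRODUCTION

In his study of infinite systems of convex inequalities, Patsko [13, Theorem 6.1] joined several Fejér maps that share some of their variables. Each map is applied separately, and the shared variables are then averaged. Averaging by components also underlies the methods CARP of Gordon and Gordon [10] and DROP of Censor, Elfving, Herman and Nikazad [5].

The general construction is the following. Let nonempty sets $S_1,\dots,S_m$ cover $\{1,\dots,n\}$, and let $x_S$ be the restriction of $x\in\mathbf R^n$ to $S$. Let $\varphi_i$ be an $M_i$-Fejér map in $\mathbf R^{S_i}$. The family is *compatible* if
$$M:=\{x\mid x_{S_i}\in M_i,\ i=1,\dots,m\}\ne\varnothing .$$
Given weights $w_{ij}^k\ge0$, equal to zero for $j\notin S_i$, consider the process
$$x_j^{k+1}=x_j^k+\sum_{i:\,j\in S_i}w_{ij}^k\,(z_{ij}^k-x_j^k),\qquad z_i^k\in\varphi_i(x^k_{S_i}).\tag{1.1}$$
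We treat the relaxed form
$$\sum_i w_{ij}^k\le\theta<1\quad\text{for all }j,k,\tag{1.2}$$
and the pure averaging form
$$\sum_i w_{ij}^k=1\quad\text{for all }j,k,\qquad w_{ij}^k\ge\delta>0\quad\text{for }j\in S_i.\tag{1.3}$$
Over-relaxed projections are Fejér maps, so (1.2) covers projection methods with relaxation parameters bounded away from 2. The process of [13] has the form (1.3).

With equal weights, convergence rests on one diagonal norm, in which a variable is counted as often as it occurs. (The last equality in the proof of [13, Theorem 6.1] also requires this norm.) The theorems for block versions in [5, 12] use one scaling common to all blocks. Cegielski and Censor [4, Section 4], following [5], ask whether the weights may depend on the component as the iterations proceed without loss of guaranteed convergence. Their convergence result imposes componentwise assumptions on the operators. For changing norms, the theory of Combettes and Vũ [7] gives a sufficient condition, which in $\mathbf R^n$ amounts to bounded variation of the metrics.

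We obtain conditions that are both necessary and sufficient.

1. Under (1.2) or (1.3), process (1.1) converges for all compatible closed Fejér maps if and only if there are vectors $d^0\ge d^1\ge\dots\ge\mathbf 1$ such that
$$\sum_k\sum_i\ \max_{j,l\in S_i}\Big(\sqrt{d_j^kw_{ij}^k}-\sqrt{d_l^kw_{il}^k}\Big)^2<\infty .\tag{1.4}$$
Otherwise, fixed continuous Fejér maps send the process to infinity (Theorems 3.1 and 4.1).

2. Replace the weights by arbitrary matrices acting on subspaces of dimension at least two, subject to the analogue of (1.2). If the process is bounded for all compatible countable linear systems, then it is Fejér monotone in decreasing Euclidean norms that do not depend on the system (Theorem 5.1). This gives the exact replacement of the condition of [7] for boundedness of projections onto arbitrary sequences of sets (Corollary 5.1).

3. For cyclically used blocks with positive weights, the failure of (1.4) is already detected by orthogonal projections onto finitely many half-spaces (Theorem 6.1).

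For non-periodic weights we do not claim that (1.4) is necessary within the smaller class of projections onto finitely many fixed sets.

The main content lies in the necessity statements. Their closest relative known to us is the necessity of diagonal scalings in robust control [14], which concerns time-invariant systems and perturbations with memory. For general switched linear systems, stability does not imply the existence of a quadratic Lyapunov function [8].

## 2. FEJÉR MAPS AND BALANCED WEIGHTS: DEFINITIONS AND A BASIC INEQUALITY

Inequalities between vectors are understood by coordinates, and $\mathbf 1_T$ is the indicator vector of $T$. For a symmetric positive definite matrix $H$ we write $\|x\|_H^2=\langle Hx,x\rangle$. Matrix norms are operator norms.

We repeatedly use an elementary fact. If nonnegative numbers satisfy $u_{k+1}\le(1+\eta_k)u_k-t_k$ and $\sum\eta_k<\infty$, then $u_k$ converges and $\sum t_k<\infty$.

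**Definition 2.1.** Let $N\neq\varnothing$. A map $\varphi$ with nonempty, possibly multiple, values is *$N$-Fejér* if $\varphi(y)=\{y\}$ on $N$ and
$$\|z-y\|<\|x-y\|\qquad\text{for } y\in N,\ x\notin N,\ z\in\varphi(x).$$
It is *closed* if its graph is closed.

**Definition 2.2.** For $d\ge0$ put
$$\Delta_i^k(d)=\max_{j,l\in S_i}\Big(\sqrt{d_jw_{ij}^k}-\sqrt{d_lw_{il}^k}\Big)^2 .$$
The weights of a family $F\subset\{1,\dots,m\}$ are *almost balanced* if
$$\sum_k\sum_{i\in F}\Delta_i^k(d^k)<\infty$$
for some $d^0\ge d^1\ge\dots\ge\mathbf 1$. When $F$ is not mentioned, it is the whole family.

It is equivalent to require that $d^k$ have bounded variation and be bounded away from zero. Indeed, then $d^{k+1}\le(1+\eta_k)d^k$ with summable $\eta_k\geq 0$, and multiplying $d^k$ by $\prod_{r\ge k}(1+\eta_r)$ makes the sequence nonincreasing. For weights bounded away from zero on the sets $S_i$, the condition says that $w_{ij}^k=a_i^k/d_j^k$ up to a square summable error.

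We embed (1.1) in a more general scheme. For each $k$, take finitely many subspaces $L_{ki}\subset\mathbf R^n$, with orthogonal projectors $P_{ki}$, and matrices $W_{ki}=W_{ki}P_{ki}$. Terms with $W_{ki}=0$ are always omitted. Consider
$$x^{k+1}=x^k-\sum_iW_{ki}\,g_{ki},\qquad g_{ki}\in L_{ki},\tag{2.1}$$
under the relaxation bound
$$\Big\|\sum_iW_{ki}\Big\|\le\theta<1 .\tag{2.2}$$
A sequence (2.1) is a *trajectory with target $y$* if $\|x^k-g_{ki}-y\|\le\|x^k-y\|$ for all $k,i$, that is,
$$\|g_{ki}\|^2\le2\langle g_{ki},x^k-y\rangle .\tag{2.3}$$
In particular, $\|g_{ki}\|\le2\|x^k-y\|$.

**Definition 2.3.** The matrices $W_{ki}$ are *almost balanced* if there are symmetric matrices $H_0\succeq H_1\succeq\dots\succeq I$ and numbers $a_{ki}>0$ such that
$$\sum_k\eta_k<\infty,\qquad \eta_k:=\sum_i\frac{\|H_kW_{ki}-a_{ki}P_{ki}\|^2}{a_{ki}} .\tag{2.4}$$

**Lemma 2.1.** *Assume (2.2) and (2.4). Put $c=(1-\theta)/4$ and $s_k^2=\sum_ia_{ki}\|g_{ki}\|^2$. There is $k_0$ such that, for $k\ge k_0$, every sequence (2.1) and every $y\in\mathbf R^n$ satisfy*
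$$\|x^{k+1}-y\|^2_{H_{k+1}}\le\Big(1+\frac{\eta_k}{c}\Big)\|x^k-y\|^2_{H_k}-cs_k^2+\sum_ia_{ki}\big(\|g_{ki}\|^2-2\langle g_{ki},x^k-y\rangle\big).\tag{2.5}$$

**Proof:** Omit the index $k$. Put $E_i=HW_i-a_iP_i$ and $N=\sum a_iP_i$. Let $\mu$ be the largest eigenvalue of
$$H^{-1}N=\sum W_i-H^{-1}\sum E_i.$$
Since $N\preceq\mu H_0$, we have $\sum a_i\le\operatorname{tr}N\le\mu\operatorname{tr}H_0$. Hence
$$\mu\le\theta+\sum\|E_i\|\le\theta+\sqrt{\eta\,\mu\operatorname{tr}H_0},$$
and so $\limsup_k\mu_k\le\theta$.

The Cauchy–Schwarz inequality gives $\|\sum E_ig_i\|\le\sqrt\eta\,s$ and
$$\Big\|\sum a_ig_i\Big\|_{H^{-1}}=\max_{\|u\|_H=1}\sum a_i\langle g_i,P_iu\rangle\le\sqrt\mu\,s .$$
Thus, for large $k$,
$$\Big\|\sum W_ig_i\Big\|_H^2\le(\sqrt\mu+\sqrt\eta)^2s^2\le(1-2c)s^2 .$$
With $v=x^k-y$ we obtain
$$\|x^{k+1}-y\|_H^2\le\|v\|_H^2-2\sum a_i\langle g_i,v\rangle+2\sqrt\eta\,s\|v\|+(1-2c)s^2 .$$
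It remains to use $2\sqrt\eta\,s\|v\|\le cs^2+\eta\|v\|_H^2/c$ and $H_{k+1}\preceq H_k$. ∎

## 3. CONVERGENCE OF THE PROCESS WITH ALMOST BALANCED WEIGHTS

**Theorem 3.1.** *Let the weights be almost balanced and satisfy (1.2) or (1.3). For any compatible closed Fejér maps and any $x^0$, process (1.1) converges to a point $\bar x$. Moreover, $\bar x_{S_i}\in M_i$ whenever $\sum_k\max_jw_{ij}^k=\infty$.*

**Example.** Let $m=1$, $n=2$, $\alpha>0$ and
$$w^k=\tfrac14\big(2,\ 2+(-1)^k(k+1)^{-\alpha}\big).$$
For $\alpha>1/2$ these weights are almost balanced, with $d^k=\mathbf 1$. Conversely, (1.4) makes the increments of $\sqrt{w_2^k/w_1^k}$ square summable, which forces $\alpha>1/2$. Bounded variation would require $\alpha>1$.

**Proof of Theorem 3.1:** We take the two forms separately.

**1. The form (1.2).** Let $L_{ki}$ be the coordinate subspace of $S_i$, and put
$$W_{ki}=\operatorname{diag}(w_{ij}^k)_j,\qquad g_{ki}=x^k_{S_i}-z_i^k.$$
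Then (2.2) holds, and (1.1) is a trajectory with any target $y\in M$.

Take $H_k=\operatorname{diag}d^k$. Let $a_{ki}$ and $b_{ki}$ be the largest and the smallest of the numbers $d_j^kw_{ij}^k$, $j\in S_i$. The corresponding term of (2.4) is
$$(a_{ki}-b_{ki})^2/a_{ki}\le4\Delta_i^k(d^k).$$
By Lemma 2.1 with $y\in M$, the vectors $x^k$ and $g_{ki}$ are bounded, and $\sum s_k^2<\infty$.

We finish by a localization argument of the kind used in [1]. Let $\bar x$ be a limit point, and let $J=\{i\mid\bar x_{S_i}\notin M_i\}$. For $i\in J$, the pair $(\bar x_{S_i},\bar x_{S_i})$ lies outside the closed graph of $\varphi_i$. So there are a ball $U$ centered at $\bar x$ and $\rho>0$ such that $\|g_{ki}\|\ge\rho$ whenever $i\in J$ and $x^k\in U$.

Put $\beta_k=\sum_{i\in J}a_{ki}$ if $x^k\in U$, and $\beta_k=0$ otherwise. Then $\beta_k\le s_k^2/\rho^2$, so $\sum\beta_k<\infty$.

Apply (2.5) with $y=\bar x$. In its last sum, the terms with $i\notin J$ are nonpositive. Therefore $u_k=\|x^k-\bar x\|^2_{H_k}$ satisfies
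$$u_{k+1}\le(1+\eta_k/c)u_k+C\beta_k\qquad\text{if }k\ge k_0,\ x^k\in U.$$
By the choice of a large index $p$, the quantity
$$\Big(u_p+C\sum_{k\ge p}\beta_k\Big)\prod_{k\ge p}(1+\eta_k/c)$$
can be made arbitrarily small. Once it is small enough, induction shows that $x^k\in U$ and that this quantity bounds $u_k$ for all $k\ge p$. Thus $x^k\to\bar x$. For $i\in J$ we then get
$$\sum_k\max_jw_{ij}^k\le\sum_ka_{ki}<\infty .$$

**2. The form (1.3).** Put $a_i^k=\max_jd_j^kw_{ij}^k\ge\delta$. The errors
$$e_{ij}^k=d_j^kw_{ij}^k-a_i^k\qquad(j\in S_i)$$
are square summable in $k$. Define the matrix $Z$ by $(Za)_j=\sum_{i:\,j\in S_i}a_i$. By (1.3), the sequence $d^k-Za^k$ is square summable.

With $Z^\dagger$ the pseudoinverse, replace $a^k$ by $a^k+Z^\dagger(d^k-Za^k)$ and $d^k$ by $ZZ^\dagger d^k$. Both corrections are square summable. After the replacement, $d^k=Za^k$, the sequence $d^k$ has bounded variation, and the errors remain square summable. For large $k$ we have $a_i^k\ge\delta/2$.

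Move the origin to a point $y\in M$, omit $k$, and write $x^+$ for the next iterate. With sums taken over $\{i\mid j\in S_i\}$,
$$\sum a_i(z_{ij}-x_j^+)=-\sum e_{ij}(z_{ij}-x_j^+).$$
Consequently,
$$\begin{aligned}d_j(x_j^+)^2&=\sum a_iz_{ij}^2-\sum a_i(z_{ij}-x_j^+)^2+2x_j^+\sum e_{ij}(z_{ij}-x_j^+)\\&\le\sum a_iz_{ij}^2+(x_j^+)^2\sum e_{ij}^2/a_i .\end{aligned}$$
Sum over $j$, and use $d^k=Za^k$ and the bounded variation of $d^k$. For $u_k=\sum_jd_j^k(x_j^k-y_j)^2$ and large $k$, this gives
$$u_{k+1}\le(1+\eta'_k)u_k-\frac\delta2\sum_i\big(\|x^k_{S_i}-y_{S_i}\|^2-\|z_i^k-y_{S_i}\|^2\big),\qquad\sum\eta_k'<\infty .$$
So $u_k$ converges, and each difference in the last sum tends to zero.

Pass to a subsequence along which $x^k\to\bar x$ and $z_i^k\to\bar z_i\in\varphi_i(\bar x_{S_i})$. The points $\bar z_i$ and $\bar x_{S_i}$ are equally far from $y_{S_i}$, so $\bar x\in M$. Taking $y=\bar x$ now gives $u_k\to0$. ∎

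## 4. A DIVERGENT PROCESS FOR ALL OTHER WEIGHTS

**Theorem 4.1.** *Suppose that nonnegative weights are not almost balanced. Then there are compatible, continuous, single-valued Fejér maps $\varphi_1,\dots,\varphi_m$, independent of $k$, and a point $x^0$ for which (1.1) satisfies $\|x^k\|\to\infty$.*

The idea is to regard $x_j^2$ as a stock held by coordinate $j$. A Fejér map can exchange stock between its coordinates, at rates set by the weights. Either these exchanges yield unlimited profit, or duality provides consistent prices $d^k$.

Fix a family $F$. A *plan* on a window $p\le k<q$ is a collection of vectors $f_i^k\in\mathbf R^{S_i}$, $i\in F$, with
$$\|f_i^k\|^2\le2\sum_{j\in S_i}f_{ij}^k .\tag{4.1}$$
Its *gains* are
$$b_j^k=-\sum_{r=p}^{k-1}\ \sum_{i\in F:\,j\in S_i}w_{ij}^rf_{ij}^r,\qquad p\le k\le q .$$
The plan is *safe* if $b^k\ge-\mathbf 1$ for all these $k$. Condition (4.1) describes the ball with center $\mathbf 1$ and radius $\sqrt{|S_i|}$. Thus the plans form a compact convex set containing zero.

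**Lemma 4.1.** *Fix $p$ and $T\subset\{1,\dots,n\}$. Suppose that $\sum_{j\in T}b_j^q\le C$ for all $q>p$ and all safe plans on $[p,q)$. Then there is a nonincreasing sequence $d^k\ge\mathbf 1_T$ with $\sum_k\sum_{i\in F}\Delta_i^k(d^k)<\infty$.*

**Proof:** Fix $q$. The zero plan satisfies the safety constraints strictly. Hence there are Lagrange multipliers $\nu^{p+1},\dots,\nu^q\ge0$ such that every plan satisfies
$$\langle\mathbf 1_T,b^q\rangle+\sum_{k=p+1}^q\langle\nu^k,b^k+\mathbf 1\rangle\le C .$$
Put $d^k=\mathbf 1_T+\sum_{r=k+1}^q\nu^r$ and $c_i^k=(d_j^kw_{ij}^k)_{j\in S_i}$. The inequality becomes
$$\|d^p-\mathbf 1_T\|_1-\sum_{k=p}^{q-1}\sum_{i\in F}\langle c_i^k,f_i^k\rangle\le C .$$

We maximize over each $f_i^k$ separately. Let $c\ge0$ be a nonzero vector with $s$ entries, the largest being $\alpha$ and the smallest $\beta$. The maximum of $-\langle c,f\rangle$ over the ball (4.1) is
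$$\sqrt s\,\|c\|-\sum_jc_j=\frac{\sum_{j<l}(c_j-c_l)^2}{\sqrt s\,\|c\|+\sum_jc_j}\ge\frac{(\alpha-\beta)^2}{2n\alpha}\ge\frac{(\sqrt\alpha-\sqrt\beta)^2}{2n}.$$
Therefore
$$\|d^p-\mathbf 1_T\|_1+\frac1{2n}\sum_{k=p}^{q-1}\sum_{i\in F}\Delta_i^k(d^k)\le C .$$
In particular, the vectors $d^k$ are bounded uniformly in $q$. Let $q\to\infty$ along a subsequence on which each $d^k$ converges. The bound passes to the limit for every partial sum. Finally, put $d^k=d^p$ for $k<p$. ∎

**Lemma 4.2.** *Let $F$ be minimal by inclusion among the families whose weights are not almost balanced. Then there is a plan on $[0,\infty)$ with*
$$b^k\ge-\mathbf 1\quad\text{for all }k,\qquad\sum_{j\in S_i}b_j^k\to\infty\quad\text{for every }i\in F.\tag{4.2}$$

**Proof:** Fix $i_0\in F$ and $p$. We claim that safe plans starting at $p$ make $\sum_{j\in S_{i_0}}b_j^q$ arbitrarily large.

Otherwise, Lemma 4.1 gives a sequence $d^k\ge\mathbf 1_{S_{i_0}}$. By minimality, some sequence $\tilde d^k\ge\mathbf 1$ satisfies Definition 2.2 for $F\setminus\{i_0\}$. Put $\kappa=\max_j\tilde d^0_j$ and take the coordinatewise maximum
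$$\hat d^k=\max(\kappa d^k,\tilde d^k).$$
This sequence is nonincreasing and at least $\mathbf 1$. It equals $\kappa d^k$ on $S_{i_0}$, so $\Delta_{i_0}^k(\hat d^k)=\kappa\Delta_{i_0}^k(d^k)$. For the other indices, the inequality
$$|\max(\alpha,\alpha')-\max(\beta,\beta')|\le\max(|\alpha-\beta|,|\alpha'-\beta'|)$$
gives $\Delta_i^k(\hat d^k)\le\kappa\Delta_i^k(d^k)+\Delta_i^k(\tilde d^k)$. Thus $F$ is almost balanced, a contradiction.

Now let $i_1,i_2,\dots$ run cyclically through $F$, and choose consecutive windows. On the $r$-th window take a safe plan whose final gain, summed over $S_{i_r}$, is at least $2^r$. Multiply it by $2^{-r}$. The result is again a plan. It never lowers a coordinate by more than $2^{-r}$, and it gains at least 1 on $S_{i_r}$. The concatenation of these plans satisfies (4.2). ∎

**Proof of Theorem 4.1:** Take $F$ and the plan from Lemma 4.2. The family $F$ is nonempty. For $i\notin F$ let $\varphi_i$ be the identity, with $M_i=\mathbf R^{S_i}$.

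We first construct the sequence. Start from $x^0=(3,\dots,3)$ and maintain
$$(x_j^k)^2\ge9+2b_j^k-\sum_{0\le r<k}2^{-r}.\tag{4.3}$$
The right side exceeds 1. Put $g_{ij}=f_{ij}^k/x_j^k$. By (4.1),
$$\|g_i\|^2\le\|f_i^k\|^2\le2\langle g_i,x^k_{S_i}\rangle,$$
so $\|x^k_{S_i}-g_i\|\le\|x^k_{S_i}\|$. The choice $z_i^k=x^k_{S_i}-g_i$ in (1.1) would give
$$(x_j^{k+1})^2\ge(x_j^k)^2+2(b_j^{k+1}-b_j^k).$$

We choose the points $z_i^k$, $i\in F$, near these values so that:

- $\|z_i^k\|<\|x^k_{S_i}\|$;
- (4.3) holds for $k+1$;
- each coordinate $j$ with $\sum_{i\in F}w_{ij}^k>0$ takes a value it has not taken before.

The first two requirements hold on a nonempty open set of choices. The third excludes only finitely many hyperplanes. By (4.2) and (4.3), $\|x^k_{S_i}\|\to\infty$ for every $i\in F$.

We now define the maps. Call $k$ *active* for $i\in F$ if some $w_{ij}^k$ is positive. In that case the value $x_j^k$ never recurs. So the points $x^k_{S_i}$ with active $k$ are distinct and nonzero, and they have no finite accumulation point.

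Surround these points by disjoint balls of radius at most 1. Bump functions on the balls give a continuous map $\psi_i$ from $\mathbf R^{S_i}$ into its open unit ball, with $\psi_i(x^k_{S_i})=z_i^k/\|x^k_{S_i}\|$ for active $k$. Put
$$\varphi_i(\xi)=\|\xi\|\,\psi_i(\xi).$$
This map is continuous and $\{0\}$-Fejér. Its values at inactive steps do not enter (1.1). Hence these maps generate the sequence constructed above, and $0\in M$. ∎

Theorems 3.1 and 4.1 together prove the criterion (1.4).

## 5. CASE OF MATRIX WEIGHTS AND INFINITE SYSTEMS

We return to scheme (2.1). The matrices need not be diagonal, symmetric or positive, and their number may grow with $k$.

A nonzero vector $g\in L_{ki}$ satisfying (2.3) can be written as
$$g=\langle v,x^k-y\rangle\,v,\qquad v\in L_{ki},\quad\|v\|^2\le2,\tag{5.1}$$
by taking $v=g/\sqrt{\langle g,x^k-y\rangle}$. Conversely, (5.1) implies (2.3). Thus trajectories are exactly the weighted relaxation processes, with parameters in $[0,2]$, for compatible countable systems of linear equations with normals in the $L_{ki}$. The subgradient steps used in [13] for infinite convex systems also satisfy (2.3).

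**Theorem 5.1.** *Assume (2.2) and $\dim L_{ki}\ge2$ for all $k,i$. The following are equivalent.*

(a) *Every trajectory is bounded.*

(b) *There are symmetric matrices $H_0\succeq H_1\succeq\dots\succeq I$ such that every trajectory with target $y$ satisfies*
$$\|x^{k+1}-y\|_{H_{k+1}}\le\|x^k-y\|_{H_k}\qquad\text{for all }k.$$

(c) *The matrices $W_{ki}$ are almost balanced.*

We use convex hulls of reachable sets, as in [3]. The required norms will be given by second moments associated with their support functions. Put
$$\mathcal A_k=\Big\{I-\sum_iW_{ki}v_iv_i^T\ \Big|\ v_i\in L_{ki},\ \|v_i\|^2\le2\Big\}.$$
This set is compact and contains $I$. By (5.1), trajectories with target 0 are the sequences $x^{k+1}=A_kx^k$ with $A_k\in\mathcal A_k$.

**Lemma 5.1.** *Under (a), the norms of all products $A_{k-1}\cdots A_0$ are bounded by one constant $G$.*

**Proof:** Let $B_r$ be the subspace of those $x$ for which the vectors $A_{k-1}\cdots A_rx$ are bounded, over all $k$ and all choices of factors. Since $I\in\mathcal A_r$, we have $B_r\subset B_{r+1}$. So $B_r$ equals a fixed subspace $B$ for $r\ge r_0$.

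Suppose that $x\notin B$ and $r\ge r_0$. Some product starting at time $r$ makes the norm of $x$ exceed any prescribed number. Replace every $v_i$ in this product by $tv_i$. The image of $x$ is a polynomial in $t$ and lies outside $B$ at $t=0$. Hence it lies outside $B$ for all $t<1$ close to 1. We can therefore reach an arbitrarily large vector outside $B$. Repetition gives an unbounded trajectory, contrary to (a).

Thus $B=\mathbf R^n$, and the products starting at $r_0$ are uniformly bounded. The first $r_0$ factors range over compact sets. ∎

**Proof of Theorem 5.1:** Clearly (b) implies (a).

Assume (c). By Lemma 2.1, every trajectory with target $y$ satisfies
$$\|x^{k+1}-y\|^2_{H_{k+1}}\le(1+\eta'_k)\|x^k-y\|^2_{H_k},$$
where $\eta_k'\ge 0$ is summable and independent of the trajectory. For $k<k_0$ this follows from $\|g_{ki}\|\le2\|x^k-y\|$. Replacing $H_k$ by $H_k\prod_{r\ge k}(1+\eta_r')$ gives (b).

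We prove that (a) implies (c) in three steps. All constants depend only on $n$ and $G$.

**1. Growth of the reachable sets.** Let $K_k$ be the convex hull of the points $A_{k-1}\cdots A_0x$ with $\|x\|\le1$. Let $h_k$ be its support function. Then
$$\|u\|\le h_k(u)\le h_{k+1}(u)\le G\|u\| .$$
For almost every $u$, the gradient $x=\nabla h_k(u)$ exists, belongs to $K_k$, and satisfies $\langle u,x\rangle=h_k(u)$.

Since $\mathcal A_kK_k\subset K_{k+1}$, the set $K_{k+1}$ contains $x-\sum_iW_{ki}g_i$ whenever each $g_i$ lies in the ball of $L_{ki}$ with center $P_{ki}x$ and radius $\|P_{ki}x\|$. Maximization over these balls gives
$$h_{k+1}(u)-h_k(u)\ge\sum_i\gamma_{ki}(u),\qquad\gamma_{ki}:=\|p\|\|q\|-\langle p,q\rangle\ge0,$$
where $p=W_{ki}^Tu$ and $q=P_{ki}\nabla h_k(u)$ both lie in $L_{ki}$. Hence $\sum_{k,i}\gamma_{ki}(u)\le G\|u\|$ almost everywhere, and
$$\sum_{k,i}\Gamma_{ki}<\infty,\qquad\Gamma_{ki}:=\int_{\mathbf R^n}\gamma_{ki}(u)(1+\|u\|)^5\exp(-\|u\|)\,du .\tag{5.2}$$

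**2. The matrices $H_k$.** Put
$$H_k=\int_{\mathbf R^n}uu^T\exp(-h_k(u))\,du .$$
These matrices are nonincreasing and are bounded below by a positive multiple of $I$. Fix $k,i$, omit these indices, and write $\varepsilon=\sqrt{\|W\|\Gamma}$ and $N=HW$.

For orthonormal $e,f\in L$ put
$$\omega(u)=\langle p,e\rangle\langle q,f\rangle-\langle p,f\rangle\langle q,e\rangle=\langle We,u\rangle\,\partial_fh-\langle Wf,u\rangle\,\partial_eh .$$
By Lagrange's identity,
$$\omega^2\le\|p\|^2\|q\|^2-\langle p,q\rangle^2\le2G\|W\|\|u\|\gamma .$$
The Cauchy–Schwarz inequality therefore gives
$$\int(1+\|u\|^2)\,|\omega|\exp(-h)\,du=O(\varepsilon).\tag{5.3}$$

The function $h$ is Lipschitz and $h(u)\ge\|u\|$. So, for every polynomial $\pi$,
$$\int\pi\,\partial_fh\,\exp(-h)=\int\partial_f\pi\,\exp(-h).$$
With $\sigma=\langle We,f\rangle-\langle Wf,e\rangle$, this yields
$$\int\omega\exp(-h)=\sigma\int\exp(-h),\qquad\int uu^T\omega\exp(-h)=\sigma H+R,$$
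where
$$R=f(Ne)^T+(Ne)f^T-e(Nf)^T-(Nf)e^T .$$
By (5.3), first $\sigma=O(\varepsilon)$, and then $R=O(\varepsilon)$. Now
$$Rf=\langle Ne,f\rangle f+Ne-\langle Nf,f\rangle e,\qquad\langle Rf,f\rangle=2\langle Ne,f\rangle .$$
It follows that
$$Ne=\langle Nf,f\rangle e+O(\varepsilon).\tag{5.4}$$

Take an orthonormal basis $e_1,e_2,\dots$ of $L$ and put $a=\langle Ne_1,e_1\rangle$. By (5.4), $Ne_j=ae_j+O(\varepsilon)$ for $j\ge2$. Since $\dim L\ge2$, we may then use (5.4) with $e=e_1$ and $f=e_2$ to get the same relation for $j=1$. Thus
$$\|HW-aP\|=O(\varepsilon).\tag{5.5}$$

**3. The sign of $a$.** We have $\gamma\ge-\langle p,q\rangle$, and integration by parts gives
$$\int\langle p,q\rangle\exp(-h)=\operatorname{tr}W\int\exp(-h).$$
So $\operatorname{tr}W\ge-C\Gamma$. Since $\Gamma=O(\|W\|)$, we also have $\Gamma=O(\varepsilon)$. By (5.5),
$$\operatorname{tr}W=a\operatorname{tr}(H^{-1}P)+O(\varepsilon),$$
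and $\operatorname{tr}(H^{-1}P)\ge1/\|H_0\|$. Hence $a\ge-C'\varepsilon$, and (5.5) remains true with $a^+=\max(a,0)$ in place of $a$.

Put $a_{ki}=a^++\|HW-a^+P\|$. Then $\|HW-a_{ki}P\|=O(\varepsilon)$. Also $a_{ki}\ge\|HW\|$, which is at least a positive constant times $\|W\|$. Consequently,
$$\|H_kW_{ki}-a_{ki}P_{ki}\|^2/a_{ki}=O(\Gamma_{ki}).$$
Multiply all $H_k$ and $a_{ki}$ by one constant so that $H_k\succeq I$. Now (5.2) gives (c). ∎

**Remark.** The assumption on the dimension cannot be dropped. In $\mathbf R^2$, alternate the matrices $\frac14(e_1+e_2)e_2^T$ and $\frac14e_1e_1^T$, acting on the corresponding coordinate axes. No step increases $\|x-y\|_1$, so (a) holds. Condition (c) would give a positive definite limit $H$ with $He_1\parallel e_1$ and $H(e_1+e_2)\parallel e_2$, which is impossible.

**Corollary 5.1.** *Let $n\ge2$, and let symmetric matrices satisfy $I\preceq G_k\preceq CI$. Let $x^{k+1}$ be the projection of $x^k$ onto a closed convex set $C_k$ in the norm $\|\cdot\|_{G_k}$. This process is bounded for all $x^0$ and all sets with $\bigcap_kC_k\ne\varnothing$ if and only if there are numbers $c_k>0$ and symmetric matrices $H_k\succeq I$ with*
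$$\sum_k\|H_{k+1}-H_k\|+\sum_k\|c_kG_k-H_k\|^2<\infty .$$

**Proof:** For necessity, take one matrix $W_k=\frac12G_k^{-1}$ per step, with $L_k=\mathbf R^n$. Along a trajectory with target $y$, (2.3) gives $\langle g_k,x^{k+1}-y\rangle\ge0$. The point $x^{k+1}$ is the $G_k$-projection of $x^k$ onto the set $\{\xi\mid\langle g_k,\xi-x^{k+1}\rangle\le0\}$, which contains $y$. So (a) holds, and hence (2.4).

The numbers $a_k$ in (2.4) are bounded, because $H_kW_k$ is bounded and $\eta_k\to0$. Therefore $\sum\|H_k-2a_kG_k\|^2<\infty$. A nonincreasing sequence of positive definite matrices has bounded variation.

For sufficiency, let $y\in\bigcap C_k$. Put $v=x^{k+1}-y$, $r=x^k-x^{k+1}$ and $\varepsilon_k=\|c_kG_k-H_k\|$. Since $\langle G_kr,v\rangle\ge0$,
$$\|x^k-y\|^2_{H_k}\ge\|v\|^2_{H_k}-2\varepsilon_k\|r\|\|v\|+\|r\|^2\ge(1-\varepsilon_k^2)\|v\|^2_{H_k}.$$
Also $H_{k+1}\preceq(1+\|H_{k+1}-H_k\|)H_k$. Thus $\|x^k-y\|_{H_k}$ converges. ∎

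## 6. APPLICATION TO BLOCK-ITERATIVE PROJECTION METHODS

Split $\{1,\dots,m\}$ into blocks $B_1,\dots,B_p$, used cyclically. Let $\mathbf{Pr}_i$ be the orthogonal projection onto $\{x\mid x_{S_i}\in M_i\}$, where $M_i$ is closed and convex. For fixed weights, positive exactly when $j\in S_i$, consider
$$x_j^{k+1}=x_j^k+\lambda\sum_{i\in B_t}w_{ij}\big(\mathbf{Pr}_i(x^k)-x^k\big)_j,\qquad t\equiv k+1\pmod p.\tag{6.1}$$

**Theorem 6.1.** *Suppose that there are positive numbers $a_i,d_j$ with*
$$w_{ij}=a_i/d_j\qquad\text{for all }i\text{ and }j\in S_i.\tag{6.2}$$
*Then (6.1) converges to a point of $M$ whenever $M\ne\varnothing$ and $0<\lambda\max_{t,j}\sum_{i\in B_t}w_{ij}<2$.*

*If (6.2) fails, then for every $\lambda>0$ there is a system $\langle v_i,x\rangle\le0$, with $v_i$ having support exactly $S_i$, for which (6.1) grows geometrically from some initial point.*

Condition (6.2) is an analogue of the subset balance condition of [11]. It is known that mismatched back-projection can destroy convergence; see [9]. The theorem identifies exactly when component weights do so.

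**Lemma 6.1.** *Let $U,V$ be $r\times r$ matrices with rows $u_i,v_i$, and let $\det U\det V<0$. For every partition of the rows into blocks and every $\lambda>0$, the product $\Pi$ of the matrices $I-\lambda\sum_{i\in B_t}u_iv_i^T$ over one cycle has a real eigenvalue greater than 1.*

**Proof:** Start a cycle at $x$. Let $\rho_i$ be the value of $\langle v_i,\cdot\rangle$ at the moment when row $i$ is used. Then $\rho=Vx-\lambda T\rho$, where $T$ is strictly triangular when the rows are ordered by blocks. Since $x-\Pi x=\lambda U^T\rho$,
$$I-\Pi=\lambda U^T(I+\lambda T)^{-1}V .$$
So $\det(sI-\Pi)$ is negative at $s=1$. It is positive for large $s$. ∎

**Proof of Theorem 6.1:** For $\mu\in(0,2)$, the map $I+\mu(\mathbf{Pr}_i-I)$ is continuous and Fejér. With $\mu$ close to 2, the first assertion follows from Theorem 3.1 applied to the weights $\lambda w_{ij}/\mu$ of the current block.

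Suppose that (6.2) fails. Consider the bipartite graph with edges $(i,j)$, $j\in S_i$. The equations (6.2) can be solved along a spanning forest. Hence the graph has a cycle $j_1,i_1,\dots,j_r,i_r$, with $j_{r+1}=j_1$, such that
$$\alpha:=\prod_sw_{i_sj_s}\ne\beta:=\prod_sw_{i_sj_{s+1}} .$$
Take $\tau$ strictly between 1 and $\alpha/\beta$, and put
$$v_{i_s}=e_{j_s}-e_{j_{s+1}}\quad(s<r),\qquad v_{i_r}=e_{j_r}-\tau e_{j_1},\qquad u_i=\|v_i\|^{-2}(w_{ij}v_{ij})_j .$$
On the coordinates $j_1,\dots,j_r$ we have $\det V=1-\tau$, while $\det U$ has the sign of $\alpha-\tau\beta$. These signs are opposite.

By the proof of Lemma 6.1, the characteristic polynomial of the full $n\times n$ product is negative at some $s>1$. This persists when the remaining entries of each $v_{i_s}$ on $S_{i_s}$ are made small and nonzero. So the product has a real eigenvalue $\varrho>1$. Starting from its eigenvector, we get $x^{k+p}=\varrho x^k$.

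For $i$ on the cycle, choose the sign of $v_i$ so that $\langle v_i,x^k\rangle\ge0$ at the steps where $i$ is used. For any other $i$, take a vector $v_i$ with support $S_i$ and choose its sign so that $\langle v_i,x^k\rangle\le0$ at its steps. Projections onto the half-spaces $\langle v_i,x\rangle\le0$ then generate this same sequence. ∎

In particular, let $p=1$, let every $S_i$ be the full set, and let $\sum_iw_{ij}=1$. Then positive weights guarantee convergence only if they do not depend on the component.

**Example.** Consider the system
$$x_1+x_2=0,\qquad x_2+x_3=0,\qquad3x_1+2x_2=0,$$
with blocks $\{1,2\}$ and $\{3\}$. Here $\det V=1$. In the block form of DROP with separate scalings, each coordinate of the correction is divided by the number of rows of the current block that contain it. In SART [2], residuals are divided by row sums, and corrections by the column sums of the current block. In both methods a coordinate absent from the block is left unchanged.

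The first two rows of $U$ are positive multiples of $(2,1,0)$ and $(0,1,2)$. The third is a positive multiple of $(3,2,0)$ for DROP and of $(1,1,0)$ for SART. In both cases $\det U<0$. By Lemma 6.1, both methods diverge on this system for every constant $\lambda>0$ and almost every initial point.

For averaging over the current block, a random choice of blocks removes the obstruction.

**Theorem 6.2.** *Fix compatible, continuous, single-valued Fejér maps and $0<\lambda\le1$. Let $B^k$ be independent, uniformly distributed subsets of $\{1,\dots,m\}$ of a fixed positive size. Put*
$$w_{ij}^k=\frac{\lambda}{|\{l\in B^k\mid j\in S_l\}|}\qquad\text{for }i\in B^k,\ j\in S_i,$$
*and let all other weights vanish. Then (1.1) converges to a point of $M$ almost surely.*

**Proof:** We use the supermartingale argument of [6]. By symmetry, $\mathbf Ew_{ij}^k$ is the same for all $i$ with $j\in S_i$. Denote it by $1/d_j$, and put $D=\operatorname{diag}d$. For $y\in M$, convexity of the square gives
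$$\mathbf E\big[\|x^{k+1}-y\|_D^2\mid x^0,\dots,x^k\big]\le\|x^k-y\|_D^2-\sum_i\big(\|x^k_{S_i}-y_{S_i}\|^2-\|\varphi_i(x^k_{S_i})-y_{S_i}\|^2\big).$$
Almost surely, $\|x^k-y\|_D$ converges for all $y$ in a countable dense subset of $M$, and hence for all $y\in M$. For a fixed $y$, the last sum tends to zero almost surely. By continuity, every limit point of $x^k$ lies in $M$. Taking such a point as $y$ proves convergence. ∎

This is consistent with Theorem 4.1, in which the maps are chosen after the sequence of weights.
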